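# A Short Proof of Superlinear Convergence of the Sheng-Zou-Broyden Method for Nonzero Residual Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Ogasawara and Yabe (2003) proved local q-linear and q-superlinear convergence of the Sheng-Zou-Broyden method for nonlinear least squares problems. Their theorem concerns a minimizer with nonzero residual and positive definite Hessian, and assumes Hölder continuous derivatives at that point, consistent secant vectors, and nonnegative bounded Broyden parameters. We give a short, self-contained proof under the same hypotheses. Near the solution, every such update compresses the error matrix to the hyperplane orthogonal to the step, up to a small remainder. As a result, a single function of the iterate and the matrix decreases at each step. Its decrease shows that the ratios of successive errors are square summable, which gives both convergence statements at once.

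**Keywords:** Nonlinear least squares problems, Sheng-Zou-Broyden method, factorized structured quasi-Newton updates, Lyapunov function, q-superlinear convergence

## 1. Introduction

Let $r:\mathbf R^n\to\mathbf R^m$, $m\ge n$, have Jacobian matrix $J$. The nonlinear least squares problem is to

$$\text{minimize } f(x)\equiv\tfrac12\|r(x)\|^2,\qquad x\in\mathbf R^n. \tag{1.1}$$

The gradient and Hessian of $f$ are

$$g=J^\top r,\qquad G=J^\top J+S,\qquad\text{where } S\equiv\sum_{i=1}^m r_i\nabla^2r_i .$$

Structured quasi-Newton methods evaluate $J$ and use secant information to account for $S$; see Dennis, Martínez and Tapia [3].

Factorized methods of this kind approximate $G(x_k)$ by $B_k=(J_k+W_k)^\top(J_k+W_k)$ and update the correction $W_k$. Yabe and Takahashi [14] analyzed BFGS- and DFP-like updates of $W_k$, and Yabe and Yamaki [15] treated a Broyden-like family. Sheng and Zou [11] added the requirement $W_k^\top r_k=0$, under which the quasi-Newton step solves a linear least squares problem. Yabe [13] embedded their update in a one-parameter family, which defines the Sheng-Zou-Broyden (SZ-Broyden) method.

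Ogasawara and Yabe [8, Theorems 1 and 2] established local q-linear and q-superlinear convergence of this method for nonzero residual problems and nonnegative bounded parameters. Theirs is the only complete proof known to us. It follows the bounded deterioration approach of Broyden, Dennis and Moré [2], which was applied to the bounded Broyden class by Stachurski [12] and to the convex class by Griewank and Toint [5]. The update is split into a DFP part and corrections, and these are estimated in six lemmas, three of which rest on results from [7]. An induction on four simultaneous assertions then gives linear convergence, and the Dennis-Moré characterization [4] gives superlinear convergence.

The aim of this note is to prove the same theorem, under the same hypotheses (A1)–(A6) below, by a much shorter argument. Choose coordinates in which the minimizer is $0$ and its Hessian is $I$. Let $E=B-I$, let $u$ be the unit vector along the step, and let $p$ be the Hölder exponent. There are two observations.

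1. With $\Pi=I-uu^\top$ and $\mu=\|Eu\|^2+\|x\|^p$, the next error matrix is
$$E_+=\Pi E\Pi+O(\mu).$$
The Broyden parameter affects only the remainder, so the whole family is covered by one expansion.
2. It follows that $V=\|E\|_F^2+2\|x\|^p$, once small, decreases by at least $\mu/2$ at each step, while the squared ratio of successive errors is $O(\mu)$.

Thus the squared ratios have a small sum. Linear convergence follows because each term is small, and superlinear convergence follows because the terms tend to zero. The only induction is the remark that $V$ stays small, and no convergence result is quoted.

Several ingredients come from earlier work. The weighted Frobenius norm and the gain $\|Eu\|^2$ go back to [2, 4]. Product forms of rank-two updates are classical (Brodlie, Gourlay and Greenstadt [1]), and our Proposition 1 is a rearrangement of a formula of Yabe [13]. The closest analysis in technique is that of Jin and Mokhtari [6], who treat the unstructured convex Broyden class. They expand the DFP update around $\Pi E\Pi$, estimate the BFGS update separately, and prove linear convergence before superlinear convergence. Rodomanov and Nesterov add a matrix error to a multiple of an optimality measure in their study of greedy updates [9]. The passage from a bounded sum to a rate of the form $(c/k)^{k/2}$ is taken from [6, 10]. Our contribution is to combine one expansion, valid for all bounded nonnegative parameters and absorbing the Sheng-Zou projection, with one decreasing function.

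Section 2 lists the assumptions, and Section 3 defines the method. Section 4 contains two algebraic facts about the update. The convergence proof is in Section 5.

## 2. Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. Subscripts $k$ and $*$ indicate evaluation at $x_k$ and $x_*$. When a single iteration is discussed, we omit the subscript $k$ and write $+$ for $k+1$.

The following are the hypotheses of [8, Theorem 1].

**(A1)** $r$ is twice differentiable on an open convex set $\Omega\subset\mathbf R^n$.

**(A2)** $x_*\in\Omega$ is a local minimizer of $f$. In particular, $J_*^\top r_*=0$.

**(A3)** There are $\xi\ge0$ and $p\in(0,1]$ such that, for all $x$ near $x_*$,
$$\|J(x)-J_*\|\le\xi\|x-x_*\|^p,\qquad \|G(x)-G_*\|\le\xi\|x-x_*\|^p .$$

**(A4)** $G_*$ is positive definite.

**(A5)** $r_*\ne0$.

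**(A6)** The secant vector $y^\flat$ that the method associates with $x$ and $x_+=x+s$ satisfies, for some $\zeta\ge0$ and all $x,x_+$ near $x_*$,
$$\|y^\flat-S_*s\|\le\zeta\,\max\big(\|x-x_*\|^p,\|x_+-x_*\|^p\big)\,\|s\| .$$

We also fix an arbitrary bound $\phi_U\ge0$ for the Broyden parameters. For $A\in\mathbf R^{n\times n}$ we put $\|A\|_*\equiv\|G_*^{-1/2}AG_*^{-1/2}\|_F$.

## 3. The Sheng-Zou-Broyden Method

For $x\in\Omega$ and $W\in\mathbf R^{m\times n}$, let $N\equiv J+W$ and $B\equiv N^\top N$.

**SZ-Broyden Method.**

*Step 0.* Take $x_0\in\Omega$ and $W_0$ with $W_0^\top r_0=0$, and let $(x,W)=(x_0,W_0)$.

*Step 1.* Solve $Bs=-N^\top r$. If $s=0$, stop.

*Step 2.* Put $x_+=x+s$ and
$$P=I-\frac{r_+r_+^\top}{\|r_+\|^2},\qquad M=P(J_++W),\qquad C=M^\top M,\qquad y=J_+^\top PJ_+s+y^\flat .$$

*Step 3.* Choose $\phi\in[0,\phi_U]$ and put
$$W_+=PW+(1-\sqrt\phi)\frac{Ms}{s^\top Cs}\big(\sqrt\lambda\,y-Cs\big)^\top+\sqrt\phi\,M\big(\sqrt\lambda\,C^{-1}y-s\big)\frac{y^\top}{s^\top y}, \tag{3.1}$$
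where
$$\frac1\lambda=(1-\phi)\frac{s^\top y}{s^\top Cs}+\phi\,\frac{y^\top C^{-1}y}{s^\top y}. \tag{3.2}$$

*Step 4.* Repeat from Step 1 with $(x_+,W_+)$ in place of $(x,W)$.

In [8], our $M$, $C$ and $y$ are denoted by $N^{P\natural}$, $B^{P\natural}$ and $y^{P\natural}$. An iteration is *well defined* if $B$ and $C$ are positive definite, $x_+\in\Omega$, $r_+\neq0$, $s^\top y>0$ and the right-hand side of (3.2) is positive.

We measure progress by the ratios
$$q_k\equiv\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}.$$
If some $x_k$ equals $x_*$, we set $x_j=x_*$ and $q_j=0$ for all $j\ge k$.

## 4. Preliminaries

The first proposition writes every member of the family in the shape of a DFP update.

**Proposition 1** *Suppose that $r_+\neq0$, $C$ is positive definite, $s^\top y>0$ and $\phi\ge0$. Let*
$$w\equiv(1-\sqrt\phi)\frac{Cs}{s^\top Cs}+\sqrt\phi\,\frac{y}{s^\top y}.$$
*Then the right-hand side of (3.2) is positive, $W_+^\top r_+=0$, and*
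$$B_+=(I-ws^\top)\,C\,(I-sw^\top)+\frac{yy^\top}{s^\top y}+J_+^\top(I-P)J_+ . \tag{4.1}$$

**Proof.** We have $s^\top w=1$, so $w\neq0$. Since $(1-\sqrt\phi)^2+2\sqrt\phi\,(1-\sqrt\phi)=1-\phi$,
$$0<w^\top C^{-1}w=\frac{1-\phi}{s^\top Cs}+\phi\,\frac{y^\top C^{-1}y}{(s^\top y)^2}=\frac1{\lambda\,s^\top y}. \tag{4.2}$$
Hence $\lambda>0$. Collecting the terms of (3.1) with and without $\sqrt\lambda$ gives
$$W_+=PW-Msw^\top+\sqrt\lambda\,MC^{-1}wy^\top .$$
As $PM=M$ and $Pr_+=0$, we get $W_+^\top r_+=0$. Adding $J_+$, we obtain
$$N_+=M(I-sw^\top)+\sqrt\lambda\,MC^{-1}wy^\top+(I-P)J_+ .$$
These three summands have mutually orthogonal ranges, because $(I-P)M=0$ and
$$(I-ws^\top)M^\top MC^{-1}w=(I-ws^\top)w=0.$$
So $N_+^\top N_+$ is the sum of their Gram matrices, which by (4.2) is (4.1). □

The second proposition is the usual affine invariance.

**Proposition 2** *Assume (A1)–(A6), and let $L=G_*^{-1/2}$. The substitution*
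$$x=x_*+L\hat x,\qquad \hat r(\hat x)=r(x),\qquad \hat W=WL,\qquad \hat y^\flat=Ly^\flat$$
*carries the SZ-Broyden iteration for $r$ into that for $\hat r$, with the same parameters. The new problem satisfies (A1)–(A6) with $\hat x_*=0$ and $\hat G_*=I$, and $\|\hat B-I\|_F=\|B-G_*\|_*$.*

**Proof.** We have $\hat J=JL$, $\hat G=LGL$ and $\hat S=LSL$, so the assumptions persist with other constants. Next, $\hat N=NL$ and $\hat B=LBL$, which give the norm identity and $\hat s=L^{-1}s$. Then $\hat P=P$, $\hat M=ML$, $\hat C=LCL$ and $\hat y=Ly$. The scalars in (3.1) and (3.2) are therefore unchanged, and $\hat W_+=W_+L$. □

## 5. Local and Q-Superlinear Convergence

In the two lemmas below we assume (A1)–(A6) with $x_*=0$ and $G_*=I$. For a pair $(x,W)$ we put
$$E\equiv B-I,\qquad \tau\equiv\|x\|^p,\qquad V\equiv\|E\|_F^2+2\tau .$$
When the step $s$ is nonzero, we also put
$$u\equiv\frac{s}{\|s\|},\qquad \Pi\equiv I-uu^\top,\qquad \mu\equiv\|Eu\|^2+\tau .$$
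Note that $\tau\le\mu\le V$.

**Lemma 1** *There are $\eta>0$ and $K>0$ with the following property. If $x\ne0$, $W^\top r=0$ and $V\le\eta$, then $s\neq0$, and for every $\phi\in[0,\phi_U]$ the iteration is well defined, $W_+^\top r_+=0$, and*
$$\|x_+\|^2\le K\mu\|x\|^2, \tag{5.1}$$
$$\|E_+-\Pi E\Pi\|_F\le K\mu . \tag{5.2}$$

**Proof.** We start with $\eta=1/4$ and decrease it finitely many times. The notation $X=O(a)$ means $\|X\|\le ca$. Both $c$ and $\eta$ depend only on the problem, the constants and neighborhoods in (A1)–(A6), and $\phi_U$. They do not depend on $x$, $W$ or $\phi$.

*The step.* Since $\|E\|\le1/2$, the matrix $B$ is positive definite, $B^{-1}=O(1)$ and $N=O(1)$. Hence $W=N-J=O(1)$. By (A3) and the mean value inequality for $z\mapsto g(z)-z$,
$$g=x+O(\tau\|x\|).$$
Because $W^\top r=0$, Step 1 reads $Bs=-g$. Thus $s\ne0$, $s=O(\|x\|)$, and
$$x_+=(x-g)-Es=O\big((\tau+\|Eu\|)\,\|x\|\big)=O(\sqrt\mu\,\|x\|).$$
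This proves (5.1). For small $\eta$ it also gives $\|x_+\|\le\|x\|\le\tau$, and so $x_+\in\Omega$.

*The data of the update.* By (A5), the projection $\mathcal P(z)\equiv I-r(z)r(z)^\top/\|r(z)\|^2$ is defined near $0$ and differentiable at $0$. Hence $P=\mathcal P(x_+)$ differs by $O(\tau)$ from both $\mathcal P(0)$ and $\mathcal P(x)$. By (A3), both $J$ and $J_+$ equal $J_*+O(\tau)$. The relations $J_*^\top r_*=0$ and $W^\top r=0$ say that $\mathcal P(0)J_*=J_*$ and $\mathcal P(x)W=W$. Therefore
$$PJ_+=J_*+O(\tau),\qquad PW=W+O(\tau). \tag{5.3}$$
In particular $M=N+O(\tau)$. Using (A6) and $J_*^\top J_*+S_*=I$ for the last relation, we obtain
$$C=B+O(\tau),\qquad J_+^\top(I-P)J_+=O(\tau),\qquad v\equiv\frac y{\|s\|}=u+O(\tau). \tag{5.4}$$
So for small $\eta$ the matrix $C$ is positive definite and $s^\top y>0$. By Proposition 1, the iteration is well defined, $W_+^\top r_+=0$, and (4.1) holds.

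*The update.* By (5.4), both $Cu$ and $v$ equal $u+O(\sqrt\mu)$. As $\phi$ is bounded,
$$\|s\|\,w=(1-\sqrt\phi)\frac{Cu}{u^\top Cu}+\sqrt\phi\,\frac v{u^\top v}=u+h,\qquad h=O(\sqrt\mu).$$
Hence $I-sw^\top=\Pi-uh^\top$. The vector $b\equiv\Pi Cu$ is also $O(\sqrt\mu)$, because $\Pi u=0$. The first term of (4.1) is therefore
$$(\Pi-hu^\top)\,C\,(\Pi-uh^\top)=\Pi C\Pi-hb^\top-bh^\top+(u^\top Cu)\,hh^\top=\Pi B\Pi+O(\mu).$$
By (5.4), the second term of (4.1) is $vv^\top/u^\top v=uu^\top+O(\tau)$, and the third is $O(\tau)$. Since $\Pi B\Pi+uu^\top=I+\Pi E\Pi$, this proves (5.2). □

**Lemma 2** *After $\eta$ is decreased if necessary, the hypotheses of Lemma 1 also imply*
$$V_+\le V-\frac\mu2 . \tag{5.5}$$

**Proof.** Take $\eta$ so small that $(K\eta)^{p/2}\le\frac12$ and $2K\sqrt\eta+K^2\eta\le\frac12$. Then (5.1) gives $2\tau_+\le\tau$. Since $\Pi$ is the orthogonal projection onto $u^\perp$,
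$$\|\Pi E\Pi\|_F^2\le\|E\Pi\|_F^2=\|E\|_F^2-\|Eu\|^2 .$$
Together with (5.2), this yields
$$\|E_+\|_F^2\le\|E\|_F^2-\|Eu\|^2+\big(2K\|E\|_F+K^2\mu\big)\mu\le\|E\|_F^2-\|Eu\|^2+\frac\mu2 .$$
Adding $2\tau_+\le\tau$, we find $V_+\le V-\|Eu\|^2-\tau+\mu/2=V-\mu/2$. □

We now return to general $x_*$ and $G_*$.

**Theorem 1** *Assume (A1)–(A6), and let $\phi_U\ge0$. There are $\eta_0>0$ and $K_0>0$ such that, if*
$$W_0^\top r_0=0\qquad\text{and}\qquad \omega\equiv\|B_0-G_*\|_*^2+\|x_0-x_*\|^p\le\eta_0,$$
*then the SZ-Broyden method is well defined for any parameters $\phi_k\in[0,\phi_U]$, stops only if it reaches $x_*$, and satisfies*
$$\sum_{k=0}^\infty q_k^2\le K_0\,\omega . \tag{5.6}$$

**Proof.** The substitution in Proposition 2 changes $\omega$ and each $q_k$ by factors that are bounded above and below in terms of $G_*$. So we may assume $x_*=0$ and $G_*=I$.

Let $\eta_0=\eta/2$, so that $V_0\le2\omega\le\eta$. By Lemmas 1 and 2, the conditions $W_k^\top r_k=0$ and $V_k\le\eta$ pass from $k$ to $k+1$ as long as $x_k\neq0$. For each such $k$, the step is nonzero, the iteration is well defined, and
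$$q_k^2\le K\mu_k\le2K\,(V_k-V_{k+1}).$$
Summation gives $\sum_kq_k^2\le2KV_0\le4K\omega$. □

The next theorem contains Theorems 1 and 2 of Ogasawara and Yabe [8], which are assertions (i) and (ii).

**Theorem 2** *Assume (A1)–(A6), and let $\phi_U\geq0$. For every $\varrho\in(0,1)$ there are $\varepsilon>0$ and $\delta>0$ such that, if*
$$\|x_0-x_*\|<\varepsilon,\qquad \|(J_0+W_0)^\top(J_0+W_0)-G_*\|_*<\delta,\qquad W_0^\top r_0=0,$$
*then the SZ-Broyden method is well defined for any parameters $\phi_k\in[0,\phi_U]$, and*

(i) *$\|x_{k+1}-x_*\|\le\varrho\,\|x_k-x_*\|$ for all $k\ge0$;*

(ii) *$\{x_k\}$ converges q-superlinearly to $x_*$;*

(iii) *$\|x_k-x_*\|\le(\varrho/\sqrt k\,)^k\,\|x_0-x_*\|$ for all $k\ge1$.*

**Proof.** Choose $\varepsilon$ and $\delta$ with $\delta^2+\varepsilon^p\le\min(\eta_0,\varrho^2/K_0)$. Theorem 1 applies and gives $\sum_kq_k^2\le\varrho^2$. Hence $q_k\le\varrho$ for all $k$, and $q_k\to0$. These are (i) and (ii). The arithmetic-geometric mean inequality gives $q_0^2\cdots q_{k-1}^2\le(\varrho^2/k)^k$, which is (iii). □

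**Remark 1** The customary secant vector $y^\flat=(J_+-J)^\top r_+$ is known to satisfy (A6); see [3]. Indeed, it equals $(g_+-g)-J^\top(r_+-r)$. By (A3) and the mean value inequality, this is $G_*s-J_*^\top J_*s=S_*s$ up to an error of the size allowed in (A6).

## 6. Concluding Remarks

The convergence theorem of Ogasawara and Yabe follows from the identity (4.1), the expansion (5.2) and the inequality (5.5). The Broyden parameter enters the estimates only through the vector $h$, and $h$ occurs only in products of two small vectors. For this reason the DFP update, the BFGS update and the parameters $\phi>1$ need no separate treatment. As in the statement of the original theorem, the constants are only asserted to exist, and we have not tried to optimize them.

The assumption $r_*\ne0$ is used only to define the projection $P$ and to obtain (5.3). When $r_*=0$, the projection $\mathcal P(z)$ need not have a limit as $z\to x_*$, and (5.3) can fail. The zero residual case, which was left open in [8], is not addressed by this argument.
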